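# Scale-free Synchronization of Saturated Agents with Five Scalar Nonlinearities per Input and a Running Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much nonlinearity a scale-free protocol needs in order to synchronize saturated agents from arbitrary initial states. For identical non-introspective agents with $m$ inputs that are stabilizable, detectable and at most weakly unstable, we construct a time-invariant protocol with additional information exchange that is linear except for $5m+1$ scalar saturations. This number does not depend on the order, the frequencies or the Jordan structure of the agents. Regulated state synchronization is achieved, with bounded protocol states, on every directed network in which the exosystem reaches all agents. The one restriction on initial conditions is that a planar oscillator inside each protocol must not start at rest.

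## I. Introduction

A protocol for a multi-agent system (MAS) is scale-free if it is designed from the agent model alone and works for every number of agents and every suitably connected graph. When actuators saturate, synchronization from arbitrary initial states requires agents without exponentially unstable modes. For this whole class, Liu, Saberi, Stoorvogel and Nojavanzadeh [1] gave two scale-free designs. One is linear but only semi-global. The other is global, but it evaluates on line a state-dependent solution of a Riccati equation, in the manner of [2].

Linear time-invariant global designs are known only for special agents. Reference [3] treats neutrally stable agents, double integrators and their mixtures. For a single system, Chitour [4] treats a double pair of imaginary eigenvalues. On the other hand, no saturated linear state feedback globally stabilizes a chain of three or more integrators [5], [6].

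A natural measure of how far a controller is from being linear is the number of scalar saturations in it. Teel [7] stabilizes $n$ integrators with $n$ saturations. Sussmann, Sontag and Yang [8] extend this to all stabilizable, at most weakly unstable systems, and Zhou and Duan [9] reduce the count to about $n/2$. In every such design that we know of, the count grows linearly with the order.

In this paper we show that a dynamic protocol can avoid this growth.

- Five saturations per input and one for an oscillator suffice for every agent covered by [1], with full- or partial-state coupling (Theorems 1 and 2).
- For integrator chains, the synchronization time has the optimal order of growth in the initial errors (Theorem 3).
- If the actuator of a single-input agent is split into thirteen equal units, the protocol is linear in the sense of [3], whatever the order of the agent (Corollary 1).

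These results have a price that the laws of [1] and [7]–[9] do not pay. The oscillator must not start at rest, which excludes a subspace of codimension two of each protocol's initial states, and it runs forever. The linear part is also large and has widely separated time scales. The results are existence theorems, and the number $5m+1$ is not claimed to be minimal.

The proof has two parts. We first design a controller that reads one saturated output and whose nonlinearities extend continuously to infinity. We then store its entire state in the harmonics of one scalar waveform and evaluate all its nonlinearities with three saturations.

Several ingredients are borrowed. The network observers are those of [1]. Adapting a scale goes back to zooming [10] and dynamic scaling [11], and stabilization from saturated outputs was studied in [12], [13]. The realization uses dither [14], approximation by sums of sigmoids [15], and time-sharing of one nonlinear node [16]. Lemma 1 is modeled on hypocoercivity estimates [17].

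### Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, $\mathbf e_k$ for the unit vectors and $\mathrm j$ for the imaginary unit. We set
$$\operatorname{sat}(a)=\operatorname{sgn}(a)\min(1,|a|),\qquad \operatorname{cl}(a)=\max(0,\min(1,a)),$$
and $\sigma$ applies $\operatorname{sat}$ to each component of a vector.

The Fourier coefficients of a $2\pi$-periodic function $q$ are $\hat q_k$. A *multiplier* is a map $q\mapsto\sum_k m_k\hat q_ke^{\mathrm jk\theta}$ with finitely many nonzero weights and $m_{-k}=\overline{m_k}$.

A weighted directed graph has weights $a_{ij}\ge0$, where $a_{ii}=0$ and $a_{ij}>0$ denotes an edge from $j$ to $i$. Its Laplacian is $L=\operatorname{diag}\{\sum_ja_{ij}\}-[a_{ij}]$.

## II. Problem formulation

The $N$ agents and the exosystem are
$$\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r, \tag{1}$$
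with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue with positive real part.

Let $\mathscr C$ be a nonempty set of agents, with $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. Agent $i$ receives
$$\bar\zeta_i=\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad \hat\zeta_i=\sum_ja_{ij}(\xi_i-\xi_j), \tag{2}$$
where $\xi_j$ is produced by the protocol of agent $j$. The coupling is *full-state* if $C=I$ and *partial-state* otherwise.

**Definition 1.** $\mathbb G^N_{\mathscr C}$ is the set of graphs on $N$ nodes in which every node can be reached from $\mathscr C$.

For such a graph, the eigenvalues of $\bar L=L+\operatorname{diag}\{\iota_i\}$ have positive real parts [1]. Under Assumption 1, $I\otimes A-\bar L\otimes I$ is therefore Hurwitz.

A *protocol with $n_s$ saturations* has the form
$$\begin{aligned}\dot x_{c,i}&=(A_c+\iota_iA_c')x_{c,i}+B_c\sigma(E_cx_{c,i})+C_c\bar\zeta_i+D_c\hat\zeta_i,\\ u_i&=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i},\end{aligned}\tag{3}$$
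where all matrices are constant and $E_c$ has $n_s$ rows.

**Problem 1.** Using only $(A,B,C)$, find a protocol (3) and a subspace $\mathcal W$ of codimension two of its state space with the following property. For every $N$, $\mathscr C$ and graph in $\mathbb G^N_{\mathscr C}$, all $x_i(0),x_r(0)\in\mathbb R^n$, and all $x_{c,i}(0)\notin\mathcal W$, the protocol states are bounded and $\tilde x_i=x_i-x_r\to0$ for all $i$.

**Remark 1.** Assumption 1 is necessary, already for $N=1$. A bounded input cannot bring back a large exponentially unstable mode, and no protocol can remove a non-decaying mode that is uncontrollable or unobservable. If $A$ is Hurwitz, then $u_i=0$ solves the problem, so we exclude this case.

## III. Stabilization of one input channel

Let $A$ have $g$ distinct eigenvalues on the imaginary axis, and let $r$ be the largest size of their Jordan blocks. Define a block diagonal $S\in\mathbb R^{g\times g}$ and a vector $b\in\mathbb R^g$ as follows.

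- The eigenvalue $0$, if present, contributes the block $0$ and the entry $1$.
- Each pair $\pm\mathrm j\nu$ contributes the block $\left(\begin{smallmatrix}0&-\nu\\ \nu&0\end{smallmatrix}\right)$ and the entries $(\sqrt2,0)$.

With $\beta(t)=e^{-St}b$, the matrix $\beta\beta^T-I$ is a sum of sinusoids and has a bounded primitive.

Let $J$ be the $r\times r$ upper shift and $D=\operatorname{diag}\{r,r-1,\dots,1\}$. An $r\times r$ matrix acting on $\mathbb R^{rg}$ stands for its Kronecker product with $I_g$. Section IV reduces every agent to $m$ copies of
$$\dot X=A_*X+b_*v+d,\qquad A_*=I_r\otimes S+J,\qquad b_*=\mathbf e_r\otimes b, \tag{4}$$
where $X=(X_1,\dots,X_r)$, $X_k\in\mathbb R^g$, and $d(t)\to0$. The pair $(A_*,b_*)$ is controllable by the Hautus test. The controller reads only
$$w=\operatorname{sat}\big(2h_0^{-r}b^TX_1\big), \tag{5}$$
where $h_0$ is a large constant.

### A. A controller with an adaptive time scale

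**Lemma 1.** *There are $P>0$ and $\alpha>0$ such that*
$$PJ+J^TP\le2\mathbf e_1\mathbf e_1^T-4\alpha P,\qquad PD+DP\ge P .$$

*Proof.* Put $a_k=\Lambda^{k^2}$ and
$$x^TPx=\sum_{k=1}^ra_{2k-1}x_k^2-2\sum_{k=1}^{r-1}a_{2k}x_kx_{k+1}.$$
We have $a_k=\Lambda^{-1}\sqrt{a_{k-1}a_{k+1}}=\Lambda^{-4}\sqrt{a_{k-2}a_{k+2}}$. So the cross terms are $O(1/\Lambda)$ times the diagonal ones. For large $\Lambda$ this gives $P>0$ and, since $D\ge I$, the second inequality. In the same way,
$$2x^TPJx=2x_1^2-\big(2+O(1/\Lambda)\big)\sum_{k=1}^ra_{2k-2}x_k^2,$$
which gives the first. ∎

Put $l=P^{-1}\mathbf e_1$, so that $l_1>0$. Fix $\epsilon\in(0,1]$ and $\kappa\ge1$ with
$$\epsilon(PD+DP)\le\alpha P,\qquad 2\|b\|^2\mathbf e_1\mathbf e_1^T\le\kappa P. \tag{6}$$
Choose a row $\mathbf k=(k_1,\dots,k_r)$ with $J-\mathbf e_r\mathbf k$ Hurwitz, and put $F=(k_1\mu^{-r},\dots,k_r\mu^{-1})\otimes b^T$. The positive parameters $p_*,\lambda,\mu,R,h_0,\delta,\delta'$ are chosen below.

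The controller state is $Z=(h,z)$, where $h$ is a scalar time scale. For $h>0$ write
$$\phi=z/h=(\eta,p,p_0),\qquad \eta\in\mathbb R^{rg},\quad p\in\mathbb R^g.$$
The filter $\eta$ makes the input act like an output injection, and $p$ detects that $h$ is too small. The part $p_0$ has one or two idle coordinates, chosen so that $\dim Z$ is even. Define
$$\begin{aligned}\rho&=\max\big\{(\kappa+\epsilon)\operatorname{cl}(\|p\|/p_*-1)-\epsilon,\ \min(\kappa,h_0-h)\big\},\\ \vartheta&=\operatorname{cl}(h-1)\operatorname{cl}(R+1-\|\phi\|),\\ \Phi_\rho&=\operatorname{diag}\{J-\rho D-b_*F,\ -\lambda I,\ -I\}.\end{aligned}$$
Thus $-\epsilon\le\rho\le\kappa$, and $\rho=\kappa$ whenever $\|p\|\ge2p_*$. For $h\le1$, the cutoff $\vartheta$ and all terms multiplied by it are zero. The ideal controller is
$$\dot Z=\Sigma Z+Gw+f(Z),\qquad v^\circ(Z)=-\vartheta F\eta, \tag{7}$$
where $\Sigma=\operatorname{diag}\{0,I_r\otimes S,S,0\}$, $G=(0,\ l\otimes b,\ \lambda b,\ 0)$ and
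$$f(Z)=\big(\vartheta\rho+(1-\vartheta)\kappa,\ \ \vartheta(\Phi_\rho+\rho I)\phi\big).$$

We will realize (7) only approximately, by signals $Z$ and $v_a$ that satisfy
$$\|\dot Z-\Sigma Z-Gw-f(Z)\|\le\delta',\qquad|v_a-v^\circ(Z)|\le\delta'\qquad\text{for all large }t. \tag{8}$$
One more saturation removes the residual error by handing control over to a linear filter:
$$\dot{\tilde\eta}=A_\eta\tilde\eta+h_0^{-1}(l\otimes b)w,\qquad v=v_a+\delta\operatorname{sat}\Big(\frac{-F\tilde\eta-v_a}{\delta}\Big), \tag{9}$$
where $A_\eta=I_r\otimes S+h_0^{-1}(J-b_*F)$.

**Proposition 1.** *The parameters can be chosen so that the following holds whenever (4), (5), (8), (9) are satisfied and $d\to0$. The signal $Z$ is bounded, and after a finite time $v=-F\tilde\eta$ and $(X,\tilde\eta)$ obeys a fixed Hurwitz linear system with input $d$. In particular, $X\to0$ and $v\to0$.*

*Proof of Proposition 1.* We choose the parameters in the order $p_*,\lambda,\mu,R,(h_0,\delta),\delta'$, with $\mu\le1$ and $\delta'\le\delta\le\epsilon/2$. Constants denoted by $C_0$ depend on none of them. The symbol $o(1)$ denotes a quantity made arbitrarily small by taking $h_0$ large and $\delta$ small, with the earlier parameters fixed. All estimates are for large $t$.

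*Step 1: change of variables.* If $h\le h_0-1$, then $\dot h\ge1/2$. So eventually $h\ge h_0-1\ge2$. Since $|\dot h|\le\kappa+1$, the time $s$ defined by $ds=dt/h$ tends to infinity. A prime on a signal denotes $d/ds$.

Multiply $Z$ by $e^{-\Sigma t}$, and $X$ by $e^{-(I_r\otimes S)t}$, keeping their names. This preserves norms, removes $S$ and replaces $b$ by $\beta(t)$. We obtain
$$\phi'=\vartheta\Phi_\rho\phi-(1-\vartheta)\kappa\phi+(l\otimes\beta,\lambda\beta,0)w+o(1)(1+\|\phi\|). \tag{10}$$

Let $\Theta(t)$ be a matrix depending linearly on $\beta\beta^T-I$, and let $\tilde\Theta$ be a bounded primitive of it in $t$. Both $\dot h$ and $\vartheta'$ are bounded independently of $h_0$. So for any signal $a$ with $\|a'\|\le\text{const}\,(1+\|a\|)$,
$$\vartheta a^T\Theta a=\big(\vartheta h^{-1}a^T\tilde\Theta a\big)'+o(1)(1+\|a\|^2). \tag{11}$$
We may therefore drop such a term from the derivative of a positive definite quadratic form in $a$. Doing so changes the form by a factor $1+o(1)$ and adds the last term of (11). If $\|a'\|\le\text{const}\,\|a\|$, the added term is $o(1)\|a\|^2$. We keep the same name for the corrected form.

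*Step 2: the controller state.* Let $Q>0$ solve $Q(J-\mathbf e_r\mathbf k)+(J-\mathbf e_r\mathbf k)^TQ=-2I$. Put $\bar\eta_k=\mu^{k-1}\eta_k$ and $W=\bar\eta^TQ\bar\eta$. With $\beta\beta^T$ replaced by $I$, the derivative of $W$ along $\Phi_\rho\phi$ is
$$-2\mu^{-1}\|\bar\eta\|^2-2\rho\,\bar\eta^TQD\bar\eta\le-\mu^{-1}\|\bar\eta\|^2$$
for small $\mu$.

By (10) and (11), the form $U=W+\|p\|^2+\|p_0\|^2$ satisfies $U'\le-c_UU+C_U$. The positive constants $c_U,C_U$ depend on $\lambda$ and $\mu$ but not on $R$, provided $h_0$ is large and $\delta$ is small. Take $R$ larger than the resulting ultimate bound on $\|\phi\|$. Then eventually $\vartheta=1$.

From then on, $W'\le-\mu^{-1}\|\bar\eta\|^2+C_0\|\bar\eta\|+o(1)$ and $p'=\lambda(\beta w-p)+o(1)$. Hence eventually
$$\|\eta_1\|\le C_0\mu,\qquad\|p\|\le\|b\|+1. \tag{12}$$
So far we have used nothing about $w$ except $|w|\le1$.

*Step 3: the plant state.* Put $e=h^{-D}X-\eta$. Since $|v+F\eta|\le2\delta$, the input cancels up to a small error:
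$$e'=(J-\rho D)e-(l\otimes\beta)w+o(1)(1+\|e\|). \tag{13}$$
Let $y=\beta^Te_1$ and $V=e^TPe$. We have
$$w=\operatorname{sat}\big(\gamma(y+\beta^T\eta_1)\big),\qquad\gamma=2(h/h_0)^r\ge1.$$
By (12), $yw\ge\min(y^2,|y|)-C_0\mu$. Apply Lemma 1, and use (11) to replace $\|e_1\|^2$ by $y^2$. This gives
$$V'\le-4\alpha V+2\max(y^2-|y|,0)-\rho\,e^T(PD+DP)e+C_0\mu+o(1)(1+V). \tag{14}$$

We claim that, for suitable $p_*$ and $\lambda$,
$$|y|>1\ \text{ and }\ 2y^2>\alpha V\quad\Longrightarrow\quad\rho=\kappa. \tag{15}$$
Suppose the left side holds at time $s$. Then $\|e_1(s)\|\ge c_0(1+\|e(s)\|)$, where $c_0>0$ depends only on $P,\alpha,b$. Put
$$\mathbf n=e_1(s)/\|e_1(s)\|,\qquad c_1=\min\{c_0,1/(\|b\|+1)\},\qquad p_*=c_1/4.$$
At earlier times write $\beta^T(e_1+\eta_1)=\|e_1(s)\|\,\varsigma$.

By (13), $\|e'\|\le C_0(1+\|e\|)$. Together with (12), this makes $|\varsigma-\beta^T\mathbf n|$ as small as we wish on $[s-s_0,s]$, provided $s_0$ and $\mu$ are small. The choice of $s_0$ does not depend on $\lambda$ or $\mu$. On that interval, $\varsigma w\ge\min(c_0\varsigma^2,|\varsigma|)\ge c_1\varsigma^2$. We can therefore arrange that
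$$(\beta^T\mathbf n)w\ge c_1(\beta^T\mathbf n)^2-c_1/8 .$$
Insert this into the variation of constants formula for $p$. An integration by parts replaces $(\beta^T\mathbf n)^2$ by $1$ with error $o(1)$. Hence
$$\mathbf n^Tp(s)\ge\tfrac78c_1(1-e^{-\lambda s_0})-(\|b\|+1)e^{-\lambda s_0}-o(1).$$
For large $\lambda$ this is at least $c_1/2=2p_*$, which proves (15).

If the left side of (15) holds, then by (6) the third term of (14) dominates the second. If it fails, the second term is at most $\alpha V$, and so is the third. In both cases
$$V'\le-\alpha V+C_0\mu+o(1). \tag{16}$$
Thus eventually $\|e\|\le C_0\sqrt\mu$.

*Step 4: the time scale returns.* Put $\tilde p=p+\lambda e_1/l_1$. The terms in $w$ cancel, so
$$\|\tilde p'+\lambda\tilde p\|\le C_0(\lambda^2+\lambda)\|e\|+o(1).$$
Eventually $\|p\|\le C_0(\lambda+1)\sqrt\mu$, which is below $p_*$ for small $\mu$. From then on,
$$\rho=\max\{-\epsilon,\min(\kappa,h_0-h)\},\qquad|\dot h-\rho|\le\delta'.$$
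Hence eventually $|h-h_0|\le2\delta'$ and $|\rho|\le2\delta'$. In particular, $Z$ is bounded. The argument of the saturation in (5) is now at most $C_0\sqrt\mu<1$ in modulus.

*Step 5: handover.* The estimate for $W$, with $h=h_0$, $\rho=0$ and no input, shows that $A_\eta$ is Hurwitz for large $h_0$. In the original frame, $\eta$ eventually satisfies the same equation as $\tilde\eta$ up to an error $O(\delta')$. Thus eventually $|F\tilde\eta+v_a|=O(\delta')$, with a constant that does not depend on $\delta'$ or on the solution. For small $\delta'$ this is below $\delta$, and then $v=-F\tilde\eta$ exactly.

The loop in $(X,\tilde\eta)$ is now linear. To show that it is Hurwitz, set $d=0$ and define $e,\bar\eta,V,W$ with $h_0$ and $\tilde\eta$ in place of $h$ and $\eta$. In the rotating frame $w=2(y+\beta^T\bar\eta_1)$. Up to terms $o(1)(V+W)$,
$$V'\le-4\alpha V+2\|b\|^2\|\bar\eta\|^2,\qquad W'\le-\mu^{-1}\|\bar\eta\|^2+C_0\|\bar\eta\|(\|e\|+\|\bar\eta\|).$$
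The sum of the right sides is negative definite for small $\mu$. ∎

### B. Realization with three saturations and an oscillator

We first encode $Z$ as a waveform. Let $M=\dim z$, which is odd, and let $\mathcal K=\{2,4,\dots,M-1\}\cup\{M\}$. Group the coordinates of $Z$ into complex numbers $Z_k$, $k\in\mathcal K$, so that $\Sigma$ multiplies $Z_k$ by some $\mathrm j\nu_k$. Take $Z_M$ to have real part $h$ and, as imaginary part, the last idle coordinate of $z$.

Let $\Pi$ change the sign of every $Z_k$ with $k$ even. From (7),
$$f(\Pi Z)=\Pi f(Z),\qquad v^\circ(\Pi Z)=-v^\circ(Z),\qquad\Pi G=-G. \tag{17}$$
Fix $0<\epsilon_1<1/(M(R+1))$ and define
$$\langle Z\rangle(\theta)=\operatorname{Re}\Big(Z_Me^{\mathrm jM\theta}+\epsilon_1\sum_{k\ne M}Z_ke^{\mathrm jk\theta}\Big).$$

Let $\overline{\mathcal Z}$ be the closed ball obtained from the embedding $Z\mapsto Z/(1+\|Z\|)$. Its boundary points are the directions at infinity. The functions $f$ and $v^\circ$ are constant outside
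$$\mathcal C=\{h\ge1,\ \|z\|\le(R+1)h\},$$
and for large $h$ they depend only on $z/h$. Hence they extend continuously to $\overline{\mathcal Z}$.

Let $\mathcal M_1$ be the multiplier that keeps the harmonics in $\pm\mathcal K$ and deletes the others. Put $\mathcal P(Z)=\mathcal M_1\operatorname{sat}\langle Z\rangle$, with $\operatorname{sgn}$ in place of $\operatorname{sat}$ at infinity. By dominated convergence, $\mathcal P$ is continuous on $\overline{\mathcal Z}$. The next lemma shows that this single saturation retains all the information we need.

**Lemma 2.** *If $Z$ lies in the closure of $\mathcal C$ in $\overline{\mathcal Z}$ and $\mathcal P(Z)=\mathcal P(\tilde Z)$, then $Z=\tilde Z$. Consequently, $f$ and $v^\circ$ are continuous functions of $\mathcal P(Z)$.*

*Proof.* Suppose both points are finite. Then
$$\int_0^{2\pi}\big(\operatorname{sat}\langle Z\rangle-\operatorname{sat}\langle\tilde Z\rangle\big)\big(\langle Z\rangle-\langle\tilde Z\rangle\big)\,d\theta=0 .$$
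By monotonicity, the saturated waveforms coincide. Since $\langle Z\rangle$ has a zero, the waveforms themselves coincide on an interval, and $Z=\tilde Z$.

Suppose one point is at infinity. Integrating against its waveform shows that the other saturated waveform equals the sign of this waveform almost everywhere. That sign changes, so the other point is at infinity too. In $\langle Z\rangle$ the top harmonic dominates, which gives $2M$ sign changes. Two trigonometric polynomials of degree at most $M$ with the same signs and $2M$ common zeros are positive multiples of each other. Hence $Z=\tilde Z$.

It follows that $f$ and $v^\circ$ are constant on the fibers of $\mathcal P$. Compactness gives the continuity. ∎

Two further saturations evaluate a general function of a waveform. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $M$.

**Lemma 3.** *Let $\mathcal Q\subset\mathcal T$ be compact and invariant under shifts and negation. Let $\Psi:\mathcal Q\to\mathcal T$ be continuous and odd, and let it commute with shifts. For each tolerance and every sufficiently large integer $H$, there are $\Gamma,\epsilon_2>0$ and a multiplier $\mathcal M_2$ with the following property. For all $q\in\mathcal Q$, the Fourier coefficients of order $|k|\le M$ of*
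$$\Gamma\operatorname{sat}\Big(\mathcal M_2\operatorname{sat}\Big(\frac{\cos H\theta}{\sin1}+\epsilon_2q\Big)\Big) \tag{18}$$
*agree with those of $\Psi(q)$ within the tolerance.*

*Proof.* Write $q^\theta=q(\cdot+\theta)$ and $\psi(q)=\Psi(q)(0)$, so that $\Psi(q)(\theta)=\psi(q^\theta)$.

The odd function $\psi$ is a uniform limit of odd polynomials. These are linear combinations of odd powers of linear functionals. On an interval, an odd power of $x$ is a uniform limit of odd piecewise linear functions, which are combinations of functions $\operatorname{sat}(ax)$. Absorb signs, round the coefficients to rationals and repeat terms. We can then approximate $\psi$ uniformly by
$$\frac\Gamma{n_1}\sum_{i=1}^{n_1}\operatorname{sat}(\ell_i(q))$$
with linear functionals $\ell_i$.

Let $\mathbf 1_1,\dots,\mathbf 1_{n_1}$ be the indicators of a partition of the circle into equal arcs. Put
$$\varphi(\theta)=\sum_i\mathbf 1_i(2H\theta)\,\ell_i(q^\theta).$$
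Then $\operatorname{sat}\varphi=\sum_i\mathbf 1_i(2H\theta)\operatorname{sat}\ell_i(q^\theta)$. As $H\to\infty$, its coefficients of order $|k|\le M$ converge to those of $n_1^{-1}\sum_i\operatorname{sat}\ell_i(q^\theta)$. By equicontinuity, the convergence is uniform in $q$. Fix a large $H>M$.

Since $\operatorname{sat}$ is Lipschitz, it suffices to produce $\varphi$ approximately in $L^1$. Approximating the indicators by real trigonometric polynomials reduces this to producing a finite sum
$$\sum_{|k|\le M}\sum_{i}a_{ki}\,\hat q_ke^{\mathrm j(k+2Hi)\theta},\qquad a_{-k,-i}=\overline{a_{ki}}. \tag{19}$$

As $\epsilon_2\to0$, the inner saturation in (18) equals
$$\operatorname{sat}\Big(\frac{\cos H\theta}{\sin1}\Big)+\epsilon_2\,q(\theta)\,\mathbf 1_{\{|\cos H\theta|<\sin1\}}+o(\epsilon_2)$$
in $L^1$, uniformly in $q$. The first term contains only odd multiples of the frequency $H$. The indicator has the Fourier series $\sum_i\gamma_ie^{2\mathrm jHi\theta}$, where
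$$\gamma_0=2/\pi,\qquad\gamma_i=(-1)^i\sin(2i)/(\pi i)\ne0 .$$
The frequencies in (19) are distinct, and none is an odd multiple of $H$. Give $\mathcal M_2$ the weight $a_{ki}/(\epsilon_2\gamma_i)$ at frequency $k+2Hi$, and take $\epsilon_2$ small. ∎

The oscillator supplies the reference phase.

**Lemma 4.** *For small $\gamma_c>0$, every nonzero solution $c(t)\in\mathbb C$ of*
$$\dot c=(\mathrm j-\gamma_c)c+4\gamma_c\operatorname{sat}(\operatorname{Re}c) \tag{20}$$
*converges, with asymptotic phase, to one periodic orbit. On this orbit, $\operatorname{sat}(\operatorname{Re}c)$ has a nonzero first harmonic and infinitely many other nonzero harmonics.*

*Proof.* Write $c=e^{\ell+\mathrm j\psi}$. Uniformly in $\ell$,
$$\dot\psi=1+O(\gamma_c),\qquad\dot\ell=\gamma_c\big(-1+4|\cos\psi|\min(|\cos\psi|,e^{-\ell})\big).$$
Let $\bar g(\ell)$ be the mean over $\psi$ of the last bracket. It equals $1$ for $\ell\le0$, has negative derivative for $\ell>0$, and tends to $-1$. So it has a unique zero $\ell_*>0$.

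As $\gamma_c\to0$, the return map is $\ell+2\pi\gamma_c(\bar g(\ell)+o(1))$, uniformly on $\mathbb R$. The equation for $d\ell/d\psi$ has Lipschitz constant $O(\gamma_c)$ in $\ell$, and it is smooth near $\ell_*$ except around four angles. Hence the difference quotients of the return map are $1+2\pi\gamma_c(\bar g'(\ell_*)+o(1))$ as $(\ell,\gamma_c)\to(\ell_*,0)$.

For small $\gamma_c$, all iterates therefore converge geometrically to one fixed point. The return time is Lipschitz in $\ell$, which gives the asymptotic phase.

The periodic output is close to $\operatorname{sat}(e^{\ell_*}\cos\theta)$, so its first harmonic is nonzero. It is nonconstant and equals $1$ on an interval, so it is not a trigonometric polynomial. ∎

We now assemble the circuit. Rescale time in (20) so that the orbit has angular frequency $\Omega$, a large parameter. Its output then approaches $o_*(\theta(t))$, where $o_*$ is a fixed $2\pi$-periodic function and $\theta(t)=\Omega t+\theta_0$.

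For a real signal $a(t)$ and $k\ge0$, let $\mathcal F_k[a]$ be the state $\pi_k$ of the stable filter
$$\dot\pi_k=(\mathrm jk\Omega-\sqrt\Omega)\pi_k+\sqrt\Omega\,a .$$
Here $\mathcal F_0$ is real and $\mathcal F_{-k}=\overline{\mathcal F_k}$. For a multiplier $\mathcal M$ with weights $m_k$, put $\mathcal M[a]=\sum_km_k\mathcal F_k[a]$. The circuit is
$$\begin{aligned}\dot{\bar w}&=\lambda_0(w-\bar w),\\ a_0&=\operatorname{sat}(\operatorname{Re}c),\\ a_1&=\operatorname{sat}\Big(\operatorname{Re}\big(Y_M+\epsilon_1\textstyle\sum_{k\ne M}Y_k\big)\Big),\\ a_2&=\operatorname{sat}\big(\mathcal M_0[a_0]+\epsilon_2\bar w+\epsilon_2\mathcal M_1[a_1]\big),\\ a_3&=\operatorname{sat}\big(\mathcal M_2[a_2]\big),\\ \dot Y_k&=\mathrm j(k\Omega+\nu_k)Y_k+2\Gamma\mathcal F_k[a_3],\qquad k\in\mathcal K,\\ v_a&=\Gamma\mathcal F_0[a_3].\end{aligned}\tag{21}$$
It is a finite-dimensional real time-invariant system. Its only nonlinearities are $a_1,a_2,a_3$ and the saturation $a_0$ already present in (20).

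**Proposition 2.** *For every $\delta'>0$, the parameters of (21) can be chosen so that the following holds for every continuous $w$ with $|w|\le1$ and every initial state with $c(0)\ne0$. There is a signal $Z$ satisfying (8) from a time that does not depend on $w$. The state of the circuit is bounded if $Z$ is.*

*Proof of Proposition 2.* For $|\bar w|\le2$ and $Z\in\overline{\mathcal Z}$, define
$$q=\bar w+\cos\theta+\mathcal P(Z),\qquad\Psi(q)=v^\circ(Z)+\operatorname{Re}\sum_{k\in\mathcal K}(f(Z)+G\bar w)_ke^{\mathrm jk\theta}. \tag{22}$$
The three terms of $q$ occupy different harmonics. By Lemma 2, $\Psi$ is well defined and continuous.

The first harmonic identifies any shift of $q$. So $\Psi$ extends, commuting with shifts, to the compact set $\mathcal Q$ of all such shifts. Replacing $(\bar w,Z)$ by $(-\bar w,\Pi Z)$ replaces $q$ by $-q(\cdot+\pi)$. By (17), it replaces $\Psi(q)$ by $-\Psi(q)(\cdot+\pi)$. Hence $\mathcal Q=-\mathcal Q$ and $\Psi$ is odd.

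Apply Lemma 3 with a small tolerance, taking $H$ among the nonzero harmonics of $o_*$. Choose $\mathcal M_0$ so that
$$\mathcal M_0o_*=\cos(H\theta)/\sin1+\epsilon_2\cos\theta .$$
Next fix a large $\lambda_0$. It remains to choose $\Omega$. In this proof, $o(1)$ denotes a bound that tends to zero as $\Omega\to\infty$ and does not depend on the solution. It holds after a transient determined by the initial state of the circuit.

Say that a signal $a$ *follows* a family $\varphi_t$ of periodic functions, both bounded by $1$, if the mean of $|a(t')-\varphi_t(\theta(t'))|$ is $o(1)$ on every interval of length $2\pi/\Omega$ in $[t-\Omega^{-1/4},t]$. In that case,
$$e^{-\mathrm jk\theta(t)}\mathcal F_k[a](t)=(\widehat{\varphi_t})_k+o(1). \tag{23}$$
Indeed, up to a decaying term, the left side is the integral of $e^{-\mathrm jk\theta(t')}a(t')$ against the weight $\sqrt\Omega\,e^{-\sqrt\Omega(t-t')}$. This weight varies by a factor $1+O(\Omega^{-1/2})$ over one period. Its mass outside the window is $e^{-\Omega^{1/4}}$.

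Put $\check Z_k=e^{-\mathrm jk\theta(t)}Y_k$. After a transient, $|\bar w|\le2$ and $|\mathcal F_k[a_3]|\le2$. Thus
$$\|d\check Z/dt\|\le\text{const}\,(1+\|\check Z\|),$$
with a constant independent of $\Omega$. On the window we therefore have
$$\max_\theta|\langle\check Z(t')\rangle-\langle\check Z(t)\rangle|\le\varrho\,(1+\|\check Z(t)\|),\qquad\varrho=O(\Omega^{-1/4}).$$

We check that $a_1$ follows $\operatorname{sat}\langle\check Z(t)\rangle$, however large $\check Z$ is.

- If $\|\check Z(t)\|\le\varrho^{-1/2}$, the pointwise error is at most $2\sqrt\varrho$.
- Otherwise the error vanishes except where $|\langle\check Z(t)\rangle(\theta)|\le3\sqrt\varrho\,\|\check Z(t)\|$. By compactness of the unit sphere, the measure of this set of angles tends to zero uniformly.

Let $q_t$ be given by (22) with $\bar w(t)$ and $\check Z(t)$. The map $t\mapsto q_t$ has a modulus of continuity independent of $\Omega$. Also, $a_0$ follows $o_*$. By (23), $a_2$ follows the inner saturation of (18) with $q=q_t$. By (23) again, $a_3$ follows the outer one. A last application of (23), together with Lemma 3, gives
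$$\frac{d\check Z}{dt}=\Sigma\check Z+G\bar w+f(\check Z)+\Delta_1,\qquad v_a=v^\circ(\check Z)+\Delta_2,$$
where $\|\Delta_1\|,|\Delta_2|\le\delta'/2$ for a small tolerance and large $\Omega$.

Finally put $Z=\check Z+G\bar w/\lambda_0$. This replaces $G\bar w$ by $Gw$ in the differential equation. Since $f$ and $v^\circ$ are uniformly continuous, the other terms change by at most $\delta'/2$ when $\lambda_0$ is large. This proves (8). The oscillator and the stable filters are always bounded, and $|Y_k|=|\check Z_k|$. ∎

We call (5), (9) and (21), with the parameters of Propositions 1 and 2, the *channel controller*. It has five saturations besides that of the oscillator. For every input signal and initial state,
$$\limsup_{t\to\infty}|v(t)|\le\bar v:=\Gamma+\delta. \tag{24}$$

## IV. Scalable regulated state synchronization with $5m+1$ saturations

Each agent runs one oscillator $c_i$ and $m$ channel controllers, whose outputs form $v_i\in\mathbb R^m$. We take $\mathcal W=\{c_i=0\}$. To connect the channel controllers to the agent, put
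$$\bar A=\begin{pmatrix}A&B\\0&-I\end{pmatrix},\qquad\bar B=\frac1{2\bar v}\begin{pmatrix}0\\I\end{pmatrix}.$$
Let $T$ be a surjective matrix whose kernel is the stable subspace of $\bar A$. Define $A_0$ and $B_0$ by $A_0T=T\bar A$ and $B_0=T\bar B$. By Assumption 1, $(A_0,B_0)$ is controllable. The characteristic polynomial $\det(sI-S)^r$ of $A_*$ annihilates $A_0$.

Put $\mathbf A=I_m\otimes A_*$ and $\mathbf B=I_m\otimes b_*$. Since $(A_*,b_*)$ is controllable, the rule
$$T_1\big(\mathbf e_k\otimes\pi(A_*)b_*\big)=\pi(A_0)B_0\mathbf e_k\qquad\text{for all polynomials }\pi$$
defines a matrix $T_1$. It is surjective and satisfies $T_1\mathbf A=A_0T_1$ and $T_1\mathbf B=B_0$. Complete it by rows $T_2$ to an invertible matrix.

Given the estimate $\chi_i$ defined below, the local part of the protocol is
$$\begin{aligned}\mathbf X_i&=\begin{pmatrix}T_1\\T_2\end{pmatrix}^{-1}\begin{pmatrix}T(\chi_i,u_i)\\ \omega_i\end{pmatrix},\\ \dot\omega_i&=T_2(\mathbf A\mathbf X_i+\mathbf Bv_i),\qquad\dot u_i=-u_i+\frac{v_i}{2\bar v}.\end{aligned}\tag{25}$$
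The $k$-th block of $\mathbf X_i$ is the state $X$ read by the $k$-th channel controller. Every saturation has a linear function of the protocol state as its argument, as (3) requires.

### A. Full-state coupling

As in [1], take $\xi_i=\chi_i$ and
$$\dot\chi_i=A\chi_i+Bu_i+\bar\zeta_i-\hat\zeta_i-\iota_i\chi_i. \tag{26}$$

**Theorem 1.** *Let the MAS (1), (2) satisfy Assumption 1 with $C=I$. Then (25), (26), the oscillator and the channel controllers form a protocol with $5m+1$ saturations that solves Problem 1. Whenever all $c_i(0)\ne0$, after a finite time the actuators are unsaturated and the errors $\tilde x_i$ decay exponentially.*

*Proof of Theorem 1.* By (24) and (25), each component of $u_i$ has upper limit at most $1/2$ in modulus. So eventually $\sigma(u_i)=u_i$. From then on, the stacked error $e=\tilde x-\chi$ satisfies
$$\dot e=(I\otimes A-\bar L\otimes I)e$$
and decays exponentially. Moreover,
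$$\dot\chi_i=A\chi_i+Bu_i+d_i,\qquad d_i=\big((\bar L\otimes I)e\big)_i. \tag{27}$$

By (25), the vector $\dot{\mathbf X}_i-\mathbf A\mathbf X_i-\mathbf Bv_i$ is mapped to $T(d_i,0)$ by $T_1$ and to zero by $T_2$. Each block of $\mathbf X_i$ therefore satisfies (4) with an exponentially decaying disturbance.

Proposition 2 gives (8). Proposition 1 then shows that $\mathbf X_i$ and $v_i$ eventually decay exponentially and that the channel controllers stay bounded. In particular, $T(\chi_i,u_i)$ and $\omega_i$ decay exponentially. The remaining part of $(\chi_i,u_i)$ obeys a Hurwitz system driven by $v_i$ and $d_i$, so it does too. Finally, $\tilde x_i=\chi_i+e_i$. ∎

### B. Partial-state coupling

Choose $K$ with $A-KC$ Hurwitz. Again following [1], take $\xi_i=(\chi_i,u_i)$, split $\hat\zeta_i=(\hat\zeta_{i1},\hat\zeta_{i2})$ accordingly, and use
$$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+B\hat\zeta_{i2}+\iota_iBu_i+K(\bar\zeta_i-C\hat x_i),\\ \dot\chi_i&=A\chi_i+Bu_i+\hat x_i-\hat\zeta_{i1}-\iota_i\chi_i.\end{aligned}\tag{28}$$

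**Theorem 2.** *Problem 1 is solvable with $n_s=5m+1$ if and only if Assumption 1 holds. In that case, the protocol of Theorem 1 with (28) in place of (26) solves it, and the other conclusions of Theorem 1 remain valid.*

*Proof of Theorem 2.* Necessity is Remark 1. For sufficiency, the actuators are eventually unsaturated, as before. Put $e=\tilde x-\chi$ and $\bar e=(\bar L\otimes I)\tilde x-\hat x$. From that time on,
$$\dot{\bar e}=\big(I\otimes(A-KC)\big)\bar e,\qquad\dot e=(I\otimes A-\bar L\otimes I)e+\bar e .$$
Both errors decay exponentially, and (27) holds with $d_i=((\bar L\otimes I)e-\bar e)_i$. The rest of the proof of Theorem 1 applies. It also gives $\hat x=(\bar L\otimes I)\tilde x-\bar e\to0$. ∎

**Remark 2.** The proof uses the oscillator only through the harmonics $1$ and $H$ of its output. Suppose each agent is instead supplied with the signal $\frac12(\cos\Omega t+\cos H\Omega t)$, with its own arbitrary time shift. Then $5m$ saturations suffice, and no initial state is excluded. We leave open whether a time-invariant protocol can have both a number of saturations independent of $n$ and no excluded initial state.

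**Corollary 1.** *Let a single-input triple $(A,B,C)$ satisfy Assumption 1, and split the actuator into thirteen units:*
$$\dot x_i=Ax_i+\tfrac1{13}B\sum_{k=1}^{13}\operatorname{sat}(u_{i,k}).$$
*Then Problem 1 is solved by a protocol whose state equation is linear in $(x_{c,i},\sigma(u_i),\bar\zeta_i,\hat\zeta_i)$ and whose outputs are linear in $x_{c,i}$.*

*Proof.* Apply Theorem 2 to $(A,B/13,C)$, so that $E_c$ has six rows. Put $u_{i,13}=F_cx_{c,i}$ and
$$u_{i,2k-1}=-u_{i,2k}=(E_cx_{c,i})_k,\qquad k=1,\dots,6.$$
The first twelve units cancel in pairs in the agent, although they stay active. The vector $\sigma(E_cx_{c,i})$ is a subvector of $\sigma(u_i)$. ∎

## V. Example

Since the parameters above are given by existence arguments, we treat an example analytically. Let the agents be chains of $n$ integrators, with $A=J$, $B=\mathbf e_n$ and $C=\mathbf e_1^T$. The case $n=3$ is the example of [1]. Here $r=n$ and $g=1$, and the protocol has six saturations for every $n$. Put
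$$\tau(x)=\max\Big\{1,\ \max_k|x_k|^{1/(n+1-k)}\Big\}.$$
Differentiating a term that attains the maximum shows that $\tau$ changes at a bounded rate along $\dot x=Jx+(\text{bounded forcing})$. Hence every admissible input needs time at least a fixed multiple of $\tau(\tilde x_i(0))-1$ to bring $\tilde x_i$ into the unit ball. The protocol matches this order.

**Theorem 3.** *For chains of $n$ integrators under the protocol of Theorem 2, fix a graph in $\mathbb G^N_{\mathscr C}$ and protocol initial states outside $\mathcal W$. There is a constant $C_1$, depending on these data, such that for all initial states of the agents and the exosystem,*
$$\|\tilde x_i(t)\|\le1\quad\text{for all }i\text{ and all }t\ge C_1\tau_0,\qquad\tau_0=\max_i\tau(\tilde x_i(0)).$$

*Proof of Theorem 3.* We use the notation of the proof of Proposition 1. The estimates (8) and (12), the equality $\vartheta=1$ and the absence of actuator saturation hold from a time that does not depend on the agent states. The network errors fall below any fixed level by a time $t_1=O(1+\log\tau_0)$. Increasing $t_1$ by a bounded factor allows for the window $s_0$, so (16) holds from $t_1$ on.

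Here $T_1$ is invertible. The map from $\chi_i$ to $X$ in (25) is invertible and commutes with $J$, so it is upper triangular. Hence $\tau(X(t_1))=O(\tau_0)$. Also, $h(t_1)=O(\tau_0)$.

Fix a large constant $C_2\ge2R$. Let $t_2\ge t_1$ be the first time at which $\|h^{-D}X-\eta\|\le C_2$, and let $s_2$ be the corresponding value of $s$. Read backwards from $s_2$, inequality (16) gives
$$\frac{h}{\tau(X)}\le C_3e^{-c_3(s_2-s)}\qquad\text{for }t_1\le t<t_2,$$
with positive constants $C_3,c_3$. Since $(\log\tau(X))'=O(h/\tau(X))$, we have $\tau(X)=O(\tau_0)$ on this interval. Therefore
$$t_2-t_1=\int h\,ds=O(\tau_0),\qquad h(t_2)=O(\tau_0).$$

After $t_2$, Steps 3 and 4 need only a bounded interval of $s$ to make $\|p\|\le p_*$ permanently. This multiplies $h$ by a bounded factor and takes time $O(\tau_0)$. Next, $h$ decreases to $h_0+1$ at a rate of at least $\epsilon/2$, which again takes time $O(\tau_0)$.

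At that point $X$, $Z$ and $\tilde\eta$ are bounded independently of $\tau_0$. The handover, and the linear decay that keeps $\tilde x_i$ in the unit ball, take a bounded further time. ∎
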